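\documentclass[journal,draftcls,onecolumn,12pt,twoside]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\be}{\boldsymbol{\eta}}

\begin{document}

\title{A Short Proof of the Achievability Bound for Unsourced Random Access over the Binary-Input Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider unsourced random access over the real Gaussian channel, with uniformly distributed messages and a known number of active users. Glebov, Rybin, Andreev and Frolov bounded the per-user probability of error of i.i.d.\ binary and Gaussian codebooks by Fano's method, which treats a ``good'' region and its complement separately. We prove both bounds in full without any region. The proof takes the expectation of one pointwise inequality, namely Gallager's trick followed by the inequality of arithmetic and geometric means. The binary case then needs a single one-dimensional Gaussian integral. The argument also shows that, for both ensembles, the classical one-parameter Gallager bound is never worse than these five-parameter bounds.
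\end{abstract}

\section{Introduction}

In \textit{unsourced random access} (URA), introduced by Polyanskiy \cite{polyanskiy}, many devices share one codebook and transmit short packets without coordination. The receiver is asked for the list of packets, but not for their senders. The basic question is how much energy per bit is needed for a given per-user probability of error (PUPE).

For the Gaussian multiple-access channel, the first achievability bound was derived in \cite{polyanskiy} from a Gaussian codebook and two applications of Gallager's trick. An asymptotic refinement appears in \cite{zadik}, and a random number of users is treated in \cite{ngo}. Glebov, Rybin, Andreev and Frolov \cite{glebov} obtained a bound for binary codebooks, together with a Gaussian counterpart, and found numerically that the two nearly agree. They avoided Gallager's trick because it leads to nested expectations that are hard to evaluate for binary inputs. Following \cite{gao}, they used Fano's method \cite{fano} instead. Their proof splits the error event along a ``good'' region and applies a union bound and a Chernoff bound to each part. It evaluates the two results with a theorem on quadratic forms in normal vectors, followed by a reduction of $3n\times 3n$ block matrices in the Gaussian case and a summation over $n$-tuples in the binary case. The later monograph \cite{monograph} also takes the route through Fano's method.

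We give a shorter proof of the two theorems of \cite{glebov}. The nested expectations in Gallager's trick are caused by a fractional power, and the inequality of arithmetic and geometric means (AM--GM) removes this power \emph{before} any expectation is taken. What remains factorizes over the channel uses, whatever the distribution of the i.i.d.\ codebook entries. Both terms of each theorem then turn out to be values of one function $G$ of a single channel use. No region is needed, and the only integral in the binary case is done by completing a square.

The ingredients are classical. The random code, the decoder and the reduction to sets of missed messages are those of \cite{polyanskiy}. The fractional power is Gallager's \cite{gallager}. The statements of Theorems~\ref{th:gauss} and~\ref{th:binary} and the quadratic function $r$ below come from \cite{glebov}. For single-user channels, the fact that bounds of Fano's type can be recovered from bounds of Gallager's type is due to Divsalar \cite{divsalar} and Shamai and Sason \cite{shamai}, and this is the closest earlier idea. Our contribution is to carry it over to URA as a pointwise inequality.

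Section~\ref{sec:model} fixes the model. Section~\ref{sec:bounds} contains the complete proofs of the two theorems. Section~\ref{sec:comparison}, which these proofs do not use, compares the theorems with Gallager's bound.

\textsl{Notation}: vectors and matrices are set in boldface, and sets and ensembles in calligraphic letters. We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\bI_n$ for the identity matrix and $\E$ for expectation. Logarithms are natural.

\section{System model}
\label{sec:model}

There are $K_a$ active users, and the receiver knows $K_a$. The users pick messages $W_1,\dots,W_{K_a}$ independently and uniformly from $[M]$, where $M\ge K_a$. They share a codebook $\bc_1,\dots,\bc_M\in\mathbb{R}^n$, which satisfies the power constraint $P$ if $\|\bc_w\|^2\le nP$ for every $w$. The receiver observes
\[
\by=\sum_{i=1}^{K_a}\bc_{W_i}+\bz,\qquad \bz\sim\mathcal{N}(\mathbf{0},\bI_n),
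\]
where the noise is independent of the messages and of the codebook. It returns a set $\hat{\cS}\subseteq[M]$ of size $K_a$, and the PUPE is
\[
P_e=\frac1{K_a}\sum_{i=1}^{K_a}\Pr[W_i\notin\hat{\cS}].
\]
Codebooks are drawn from one of two ensembles.

\begin{define}
In the Gaussian ensemble $\mathcal{G}(M,n,P)$, the $nM$ codebook entries are independent $\mathcal{N}(0,P)$ variables.
\end{define}

\begin{define}
In the binary ensemble $\mathcal{B}(M,n,P)$, the $nM$ codebook entries are independent and uniform on $\{-\sqrt P,\sqrt P\}$.
\end{define}

\section{Achievability bounds}
\label{sec:bounds}

For now, let the codebook entries be i.i.d.\ with any distribution, and ignore the power constraint. Put $\bc_{\mathcal{I}}=\sum_{w\in\mathcal{I}}\bc_w$ for $\mathcal{I}\subseteq[M]$. The decoder returns a $K_a$-set $\hat{\cS}$ that minimizes $\|\by-\bc_{\hat{\cS}}\|$, with ties broken by a fixed rule.

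Two users pick the same message with probability at most $\binom{K_a}{2}/M$. Otherwise the messages form a $K_a$-set $\cS$, and the fraction of users in error is $|\cS\setminus\hat{\cS}|/K_a$. Let $\pi_t$ be the maximum, over $\cS$ and its $t$-subsets $\cM$, of the probability that $\cS\setminus\hat{\cS}=\cM$ when $\cS$ is sent. Averaged over the ensemble, the PUPE satisfies
\begin{equation}
\label{eq:pupe}
\E P_e\le\sum_{t=1}^{K_a}\frac{t}{K_a}\binom{K_a}{t}\pi_t+\frac{\binom{K_a}{2}}{M}.
\end{equation}
Some codebook is at least as good as the average, so it suffices to bound $\pi_t$.

Fix $t\in[K_a]$ and $\alpha,\beta>0$, and put $N_t=\binom{M-K_a}{t}$. Let $Z,X,X'$ be independent, where $Z\sim\mathcal{N}(0,1)$ and each of $X,X'$ is distributed as a sum of $t$ codebook entries. Define
\[
d(z,x,x')=z^2-(z+x-x')^2,\qquad r(z,x)=\alpha(z+x)^2-z^2+\beta,
\]
and, for real $u$ and $v$,
\[
G(u,v)=\E\exp\left[u\,d(Z,X,X')+v\,r(Z,X)\right].
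\]

\begin{lemma}
\label{lem:main}
Let $u,v,\delta>0$ be such that $G(u,v)$ and $G(0,-\delta)$ are finite, and put $\theta=\delta/(v+\delta)$. Then
\begin{equation}
\label{eq:main}
\pi_t\le\theta\,N_t\,G(u,v)^n+(1-\theta)\,G(0,-\delta)^n .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\cS$ and $\cM$, and set
\[
\Lambda=\sum_{\cF}\exp\left[u\left(\|\bz\|^2-\|\bz+\bc_{\cM}-\bc_{\cF}\|^2\right)\right],
\qquad
R=\sum_{l=1}^n r(z_l,c_{\cM,l}),
\]
where $\cF$ runs over the $N_t$ subsets of $[M]\setminus\cS$ of size $t$. If $\cS\setminus\hat{\cS}=\cM$, the term with $\cF=\hat{\cS}\setminus\cS$ has exponent $u(\|\by-\bc_{\cS}\|^2-\|\by-\bc_{\hat{\cS}}\|^2)\ge0$, so $\Lambda\ge1$. Since $\theta v=(1-\theta)\delta$, AM--GM gives
\begin{equation}
\label{eq:pointwise}
\mathbf{1}\{\cS\setminus\hat{\cS}=\cM\}
\le\Lambda^{\theta}
=\left(\Lambda e^{vR}\right)^{\theta}\left(e^{-\delta R}\right)^{1-\theta}
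\le\theta\,\Lambda e^{vR}+(1-\theta)\,e^{-\delta R}.
\end{equation}
Each $\cF$ is disjoint from $\cM$, so the triples $(z_l,c_{\cM,l},c_{\cF,l})$, $l\in[n]$, are independent copies of $(Z,X,X')$. Hence each of the $N_t$ terms of $\Lambda e^{vR}$ has mean $G(u,v)^n$, and $e^{-\delta R}$ has mean $G(0,-\delta)^n$. Taking expectations in \eqref{eq:pointwise} proves \eqref{eq:main}.
\end{proof}

It remains to evaluate $G$. Its exponent is
\begin{equation}
\label{eq:exponent}
ud+vr=(\alpha-1)v\,z^2+2\bigl(\alpha vx-u(x-x')\bigr)z+\alpha vx^2-u(x-x')^2+\beta v .
\end{equation}
The code does not depend on $\alpha,\beta,u,v,\delta$, so these parameters may be optimized separately for each $t$. The two subsections below are independent of each other.

\subsection{Gaussian codebook}

\begin{theorem}[{\cite[Theorem 1]{glebov}}]
\label{th:gauss}
Let $0<P'<P$. Some codebook from $\mathcal{G}(M,n,P')$, with every codeword of energy above $nP$ replaced by $\mathbf{0}$, gives a code with power constraint $P$ and
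\begin{equation}
\label{eq:bound}
P_e\le\sum_{t=1}^{K_a}\frac{t}{K_a}\inf_{\alpha,\beta>0}
\left[\binom{M-K_a}{t}\binom{K_a}{t}p_t+\binom{K_a}{t}q_t\right]+p_0 .
\end{equation}
Here $p_0=\binom{K_a}{2}/M+K_a\Pr\left[\|\bz\|^2/n>P/P'\right]$ and
\[
p_t=\inf_{u,v>0}e^{v\beta n}\det(\bI_3-2\bA)^{-n/2},\qquad
q_t=\inf_{\delta>0}e^{-\delta\beta n}\det(\bI_2-2\delta\bB)^{-n/2},
\]
where, with $\tau=\sqrt{P't}$,
\[
\bA=\begin{pmatrix}
(\alpha-1)v&(\alpha v-u)\tau&u\tau\\
(\alpha v-u)\tau&(\alpha v-u)\tau^2&u\tau^2\\
u\tau&u\tau^2&-u\tau^2
\end{pmatrix},\qquad
\bB=\begin{pmatrix}
1-\alpha&-\alpha\tau\\
-\alpha\tau&-\alpha\tau^2
\end{pmatrix}.
\]
The infima are restricted to positive definite $\bI_3-2\bA$ and $\bI_2-2\delta\bB$, respectively.
\end{theorem}

\begin{proof}
The vector $\be=(Z,X/\tau,X'/\tau)^T$ is standard normal, and \eqref{eq:exponent} equals $\be^T\bA\be+\beta v$. The normalization of the normal density with covariance $(\bI_3-2\bA)^{-1}$ therefore gives
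\[
G(u,v)=e^{\beta v}\det(\bI_3-2\bA)^{-1/2}
\]
for all real $u,v$ such that $\bI_3-2\bA$ is positive definite. At $(u,v)=(0,-\delta)$ we have $\bA=\operatorname{diag}(\delta\bB,0)$. Thus $p_t=\inf G(u,v)^n$ and $q_t=\inf G(0,-\delta)^n$, and Lemma~\ref{lem:main} yields $\pi_t\le N_tp_t+q_t$. Insert this into \eqref{eq:pupe}.

Finally, replace the codewords of energy above $nP$ by $\mathbf{0}$ at the encoder and leave the decoder unchanged. The outcome can change only if some user picks such a codeword. This has probability at most $K_a\Pr[P'\|\bz\|^2>nP]$, which is the second term of $p_0$.
\end{proof}

\begin{remark}
In \cite{glebov} the threshold in $p_0$ is printed as $P'/P$. That makes $p_0$ larger, so the printed bound follows as well.
\end{remark}

\subsection{Binary codebook}

\begin{theorem}[{\cite[Theorem 2]{glebov}}]
\label{th:binary}
Some codebook from $\mathcal{B}(M,n,P)$ gives a code with power constraint $P$ that satisfies \eqref{eq:bound} with $p_0=\binom{K_a}{2}/M$ and
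\begin{align*}
p_t&=\inf_{u,v>0}e^{-n\zeta(\alpha,\beta,v)}
\left(\sum_{m=-t}^{t}\sum_{f=-t}^{t}\rho_m\rho_f\,e^{P\phi(\alpha,u,v,m,f)}\right)^{n},\\
q_t&=\inf_{\delta>0}e^{-n\xi(\alpha,\beta,\delta)}
\left(\sum_{m=-t}^{t}\rho_m\,e^{P\psi(\alpha,\delta,m)}\right)^{n}.
\end{align*}
Here $\rho_m=2^{-t}\binom{t}{(m+t)/2}$ if $m+t$ is even, $\rho_m=0$ otherwise, and
\begin{align*}
\zeta(\alpha,\beta,v)&=\tfrac12\log\bigl(1-2v(\alpha-1)\bigr)-\beta v,\\
\phi(\alpha,u,v,m,f)&=\frac{2\bigl(\alpha vm-u(m-f)\bigr)^2}{1-2v(\alpha-1)}+\alpha vm^2-u(m-f)^2,\\
\xi(\alpha,\beta,\delta)&=\tfrac12\log\bigl(1-2\delta(1-\alpha)\bigr)+\delta\beta,\\
\psi(\alpha,\delta,m)&=\frac{\delta\alpha(2\delta-1)}{1-2\delta(1-\alpha)}\,m^2 .
\end{align*}
The infima are restricted to $1-2v(\alpha-1)>0$ and $1-2\delta(1-\alpha)>0$, respectively.
\end{theorem}

\begin{proof}
Every codeword has energy exactly $nP$, and $(X,X')=(m\sqrt P,f\sqrt P)$ with the binomial probability $\rho_m\rho_f$. Completing the square shows that
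\[
\E e^{aZ^2+2bZ}=(1-2a)^{-1/2}e^{2b^2/(1-2a)}\qquad(a<1/2).
\]
Apply this to \eqref{eq:exponent} with $a=(\alpha-1)v$ and $b=\sqrt P\,(\alpha vm-u(m-f))$. For all real $u,v$ with $1-2v(\alpha-1)>0$ we obtain
\[
G(u,v)=e^{-\zeta(\alpha,\beta,v)}\sum_{m,f}\rho_m\rho_f\,e^{P\phi(\alpha,u,v,m,f)} .
\]
At $(u,v)=(0,-\delta)$ the restriction reads $1-2\delta(1-\alpha)>0$, the function $\zeta$ becomes $\xi$, and $\phi$ becomes
\[
\left(\frac{2\alpha^2\delta^2}{1-2\delta(1-\alpha)}-\alpha\delta\right)m^2=\psi(\alpha,\delta,m),
\]
which does not depend on $f$. Thus $p_t=\inf G(u,v)^n$ and $q_t=\inf G(0,-\delta)^n$. Lemma~\ref{lem:main} yields $\pi_t\le N_tp_t+q_t$, and \eqref{eq:pupe} completes the proof.
\end{proof}

\begin{remark}
Both proofs discard the weights $\theta$ and $1-\theta$ in \eqref{eq:main}. A convex combination is at most its larger term, so both theorems remain true with the sum in the square brackets of \eqref{eq:bound} replaced by the maximum of its two terms.
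\end{remark}

\section{Comparison of the bounds}
\label{sec:comparison}

Stopping after the first inequality of \eqref{eq:pointwise} leads to Gallager's random coding bound \cite{gallager} for the channel $X\mapsto X+Z$. Bounds of this form are known in sparse support recovery \cite{atia,aksoylar}, and we do not claim the form as new. We record it to show that nothing is gained from the five parameters $\alpha,\beta,u,v,\delta$. For $0<\theta<1$, let
\[
J_t(\theta)=\frac1{\sqrt{2\pi}}\int_{\mathbb{R}}
\left(\E\exp\left[-\frac{(y-X)^2}{2(1+\theta)}\right]\right)^{1+\theta}dy .
\]

\begin{theorem}
\label{th:gallager}
In the setting of Theorem~\ref{th:gauss} or Theorem~\ref{th:binary}, with the corresponding $X$ and $p_0$, there is a code with
\begin{equation}
\label{eq:gallager}
P_e\le\sum_{t=1}^{K_a}\frac{t}{K_a}\binom{K_a}{t}\inf_{0<\theta<1}N_t^{\theta}J_t(\theta)^n+p_0 .
\end{equation}
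For every $t$, the summand in \eqref{eq:gallager} is at most the summand in \eqref{eq:bound}.
\end{theorem}

\begin{proof}
Put $h_s(y)=\E e^{-s(y-X)^2}$ for real $s$. In the notation of the proof of Lemma~\ref{lem:main}, let
\[
T=\E[\Lambda\mid\bz,\bc_{\cM}]=N_t\prod_{l=1}^n e^{uz_l^2}\,h_u(z_l+c_{\cM,l}).
\]
For $u>0$ and $0<\theta<1$, Jensen's inequality and the substitution $y=z+x$ give
\[
\pi_t\le\E\Lambda^\theta\le\E T^\theta
=N_t^\theta\left(\frac1{\sqrt{2\pi}}\int_{\mathbb{R}}h_{1/2-\theta u}(y)\,h_u(y)^\theta\,dy\right)^n .
\]
Let $s=1/(2+2\theta)$. For $u=s$ the integrand is $h_s^{1+\theta}$, so $\pi_t\le N_t^\theta J_t(\theta)^n$. Now \eqref{eq:gallager} follows from \eqref{eq:pupe}, with the power constraint handled as before.

For any $u$ we have $(1/2-\theta u)+\theta u=(1+\theta)s$, so H\"older's inequality gives $h_s^{1+\theta}\le h_{1/2-\theta u}\,h_u^\theta$. Hence $N_t^\theta J_t(\theta)^n\le\E T^\theta$ for every $u>0$. Take $\theta=\delta/(v+\delta)$ and apply the AM--GM step of \eqref{eq:pointwise} to $T$ in place of $\Lambda$. Since $R$ is a function of $\bz$ and $\bc_{\cM}$, we have $\E[Te^{vR}]=\E[\Lambda e^{vR}]$. Therefore $\E T^\theta$ is at most the right-hand side of \eqref{eq:main}. Taking infima proves the comparison.
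\end{proof}

For the binary ensemble, $J_t(\theta)$ is a one-dimensional integral, and the expectation inside it is a sum of $t+1$ terms. For frame length $n=30000$, messages of $100$ bits, $250$ users and target PUPE $0.05$, an energy per bit of $1.211$~dB is reported in \cite{glebov} for Theorem~\ref{th:binary}. By Theorem~\ref{th:gallager}, the bound \eqref{eq:gallager} never requires more energy than Theorem~\ref{th:binary}. We have not evaluated it numerically, and the size of the gain remains to be determined.

\end{document}
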